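\documentclass[onecolumn,hidelinks,onefignum,onetabnum]{siamart250211}

\usepackage{amsfonts,amssymb,bm,mathtools}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\headers{Over-Relaxed Adaptive Inertial Method}{}
\title{Over-Relaxed Adaptive Inertial Method:\\ Acceleration Begins at Weight One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Adaptive Inertial Method (AIM) of Long, He, Ye and Zhang removes from the gradient a fraction $\mu_k\le\mu<1$ of its component along an inertial vector. When that vector is the previous step, the step criterion of AIM forces the momentum coefficient to be nonpositive. We ask whether the method accelerates if each step instead overshoots the line minimum by a fixed factor, while still decreasing the objective. There is a sharp threshold. On quadratics with condition number $\kappa$, the optimally tuned method needs $\Theta(\kappa)$ iterations per digit in the worst case if $\mu<1/2$, $\Theta(\kappa^{2/3})$ if $\mu=1/2$, and $\Theta(\sqrt\kappa)$ if $\mu>1/2$. Our bounds match up to absolute constants for every $\mu$, $\kappa$ and over-relaxation factor, and the upper bound holds asymptotically for all smooth strongly convex $C^2$ functions. At the endpoint $\mu_k=1$ we find the exact worst-case error after every iteration. It follows Young's formula for successive over-relaxation, with no structural assumption on the positive definite matrix.
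\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}
\min_{\bm x\in\mathbb R^n} f(\bm x),
\end{equation}
where $f$ is $\ell$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $\kappa=L/\ell$. Write $\bm g^k=\nabla f(\bm x^k)$ and $\bm s^k=\bm x^{k+1}-\bm x^k$. The Adaptive Inertial Method \cite{aim} is the iteration
\begin{equation}
\bm x^{k+1}=\bm x^k-\beta_k\bm g^k+\gamma_k\bm m^k,\qquad
\gamma_k=\mu_k\beta_k\frac{\ip{\bm m^k}{\bm g^k}}{\|\bm m^k\|^2},\qquad \mu_k\in[0,1).
\label{aim}
\end{equation}
We call $\mu_k$ the weight. Three inertial terms proposed in \cite{aim} contain no further parameter:
\begin{itemize}
\item the velocity $\bm m^k=\bm x^k-\bm x^{k-1}$;
\item the gradient difference $\bm m^k=\bm g^k-\bm g^{k-1}$;
\item the Hessian-gradient product $\bm m^k=\nabla^2f(\bm x^k)\bm g^k$.
\end{itemize}
Iteration \eqref{aim} is a gradient step in a metric $\mathrm M_k$, so $\|\bm s^k\|_{\mathrm M_k}^2=-\beta_k\ip{\bm g^k}{\bm s^k}$. The more permissive of the two step criteria in \cite{aim} is $\beta_k\ip{\bm g^{k+1}-\bm g^k}{\bm s^k}\le\eta\|\bm s^k\|^2_{\mathrm M_k}$ with $\eta<1$. It can therefore be written as
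\begin{equation}
\ip{\bm g^{k+1}}{\bm s^k}\le(1-\eta)\ip{\bm g^k}{\bm s^k}.
\label{crit}
\end{equation}

With the velocity term, \eqref{aim} looks like the heavy-ball method \cite{polyak}. However, \eqref{crit} stops every step short of the line minimum, and hence $\gamma_{k+1}\le0$. The inertial term acts as a brake. Positive momentum requires overshooting, and on a quadratic every $\eta<2$ still gives descent. This leads to our question: \emph{does the weight formula of AIM produce acceleration once overshooting is allowed, and how large must the weight be?}

\subsection*{Contributions}
\begin{itemize}
\item[(1)] \textbf{A threshold at one half:} Consider the velocity term on quadratics, with equality in \eqref{crit} for a fixed $\eta\in(0,2)$. Let $\mu_k\in[0,\mu]$ be any continuous function of the angle between $\bm g^k$ and $\bm m^k$. The best achievable worst-case number of iterations per digit is, up to absolute constants,
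\begin{equation}
K(\mu,\kappa)=
\begin{cases}
\max\{(1-2\mu)\kappa,\ \kappa^{2/3}\}, & 0\le\mu\le 1/2,\\[2pt]
\min\{\sqrt{\kappa/(2\mu-1)},\ \kappa^{2/3}\}, & 1/2<\mu<1
\end{cases}
\label{K}
\end{equation}
(Theorem~\ref{thm:main}). No $\eta\le1$ improves on order $\kappa$.

\item[(2)] \textbf{An optimal weight rule:} One explicit rule attains the optimal order for every $\eta\in[1,2)$. For $\mu\le1/2$ it is the constant weight. Its bound is nonasymptotic on quadratics (Theorem~\ref{thm:upper}) and holds eventually, from any start, on $C^2$ functions (Corollary~\ref{cor:c2}).

\item[(3)] \textbf{An exact rate at weight one:} For $\mu_k=1$, the worst case over all dimensions is the successive over-relaxation (SOR) method for a $2\times2$ matrix, at every iteration and for every $\eta$ up to the optimal one. The optimal factor is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Theorem~\ref{thm:young}).

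\item[(4)] \textbf{The other inertial terms:} The gradient-difference and Hessian-gradient terms, reported in \cite{aim} to be faster in practice, do not accelerate in the worst case for any constant $\mu<1$ and $\eta\in[1,2)$ (Theorem~\ref{thm:others}).
\end{itemize}

\subsection*{Related works}
The accelerated rate in \cite{aim} concerns special Hessians, or inertial terms built from the characteristic polynomial of the Hessian. For the velocity term, the best guarantees we know come from the general theory of gradient-related and variable-metric steps \cite{dgt,uv}, and they are linear in $\kappa$. After an overshoot, the direction of \eqref{aim} with the velocity term is the deflected subgradient of Camerini, Fratta and Maffioli \cite{cfm}, who used it for nonsmooth problems with a different step size. Weight zero gives the relaxed steepest descent method of Raydan and Svaiter \cite{rs}. Our lower bounds extend the two-dimensional zigzag of steepest descent \cite{akaike}. Our upper bound uses the position--velocity cross term familiar from inertial dynamics \cite{sbc}. The difficulty here is that the friction is generated by the iteration and is controlled only on average.

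Young \cite{young} determined the rate of SOR for consistently ordered matrices. In Theorem~\ref{thm:young}, orthogonality of consecutive steps replaces that assumption. Heavy ball with constant parameters accelerates on quadratics \cite{polyak}, but not on all smooth strongly convex functions \cite{gtd,hernanz}. Wei and Chen \cite{wc} obtain global acceleration by over-relaxing its gradient term, which is a different mechanism. The order $\sqrt\kappa$ itself is classical, and we claim no improvement over conjugate gradients.

\subsection*{Organization}
Section~2 defines the method and proves matching upper and lower bounds. Section~3 treats weight one and the other inertial terms. Section~4 states what remains open.

\subsection*{Notations}
Vectors are bold, matrices are upright, and $\|\bm x\|_{\mathrm A}^2=\ip{\bm x}{\mathrm A\bm x}$. We normalize the minimizer to $\bm 0$ and the minimum to $0$, and write $f_k=f(\bm x^k)$. We use the standard inequalities
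\begin{equation}
2\ell f_k\le\|\bm g^k\|^2\le2Lf_k,\qquad \ell\|\bm x^k\|^2\le2f_k,\qquad f_k\le\ip{\bm g^k}{\bm x^k}.
\label{std}
\end{equation}
Throughout, $q=\eta-1$ and $\sigma=(\kappa-1)/(\kappa+1)$. A quadratic is a function $\frac12\ip{\bm x}{\mathrm H\bm x}$ with $\mathrm H$ positive definite. A run that reaches the minimizer stays there.

\section{Over-Relaxed Adaptive Inertial Method}

Fix $\mu\in[0,1)$ and $\eta\in(0,2)$. A \emph{$\mu$-rule} is a continuous function $\psi:[-1,1]\to[0,\mu]$.
\vspace{3pt}

\noindent\fbox{\parbox{0.95\textwidth}{
\begin{subequations}\label{alg}
Start from $\bm x^{-1}\ne\bm x^0$. For $k\ge0$, put $\bm v^{k-1}=\bm s^{k-1}/\|\bm s^{k-1}\|$ and $b_k=\ip{\bm g^k}{\bm v^{k-1}}$, and set
\begin{equation}
\mu_k=\psi\big(b_k/\|\bm g^k\|\big),\qquad
\bm d^k=\bm g^k-\mu_kb_k\bm v^{k-1},\qquad
\bm x^{k+1}=\bm x^k-\beta_k\bm d^k,
\label{dir}
\end{equation}
where $\beta_k>0$ solves
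\begin{equation}
f_{k+1}=f_k-(1-\eta/2)\,\beta_k\ip{\bm g^k}{\bm d^k}.
\label{step}
\end{equation}
\end{subequations}
\vspace{-9pt}}}

\begin{remark}
Since $\ip{\bm g^k}{\bm d^k}\ge(1-\mu)\|\bm g^k\|^2$, strong convexity gives a unique positive solution of \eqref{step}. On a quadratic it is $\eta$ times the exact line search step, and \eqref{step} is equivalent to equality in \eqref{crit}.
\end{remark}

\begin{remark}
The lower bounds below cover all $\mu$-rules, including the constant one. The upper bounds use the \emph{capped rule}
\begin{equation}
\psi_\mu(u)=\min\{\mu,\ 1/(2u^2)\},\qquad \psi_\mu(0)=\mu .
\end{equation}
It is identically $\mu$ if $\mu\le1/2$, and otherwise takes values in $[1/2,\mu]$.
\end{remark}

We measure performance by the worst-case factor
\[
R(\psi,\eta,\kappa)=\sup\ \limsup_{k\to\infty}f_k^{1/(2k)}.
\]
The supremum is over all dimensions, all quadratics with condition number at most $\kappa$, and all initial pairs. For $\eta\in[1,2)$, define
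\begin{equation}
\begin{gathered}
\varepsilon=2-\eta,\qquad \delta=2\mu-1,\qquad \Lambda=\max\{|\delta|,\sqrt\varepsilon\},\\
\varphi=\begin{cases}\varepsilon/\Lambda,&\delta\ge0,\\ \Lambda,&\delta<0,\end{cases}
\qquad\quad \Gamma=\min\Big\{\varepsilon,\frac1{\kappa\varphi}\Big\}.
\end{gathered}
\label{par}
\end{equation}
Note that $\varphi\ge\varepsilon$, so $\Gamma\le\kappa^{-1/2}$. We will show that $1-R(\psi_\mu,\eta,\kappa)$ has order $\Gamma$.

\subsection{Theoretical Insight for the Threshold}

Let $p_k=-\ip{\bm g^k}{\bm v^k}>0$. Thus $p_k$ is the downward slope on leaving $\bm x^k$, and $b_k$ is the upward slope on arriving there. On a quadratic, \eqref{step} says that
\begin{equation}
b_{k+1}=q\,p_k.
\label{quad}
\end{equation}
Define also
\[
a_k=\|\bm d^k\|,\quad t_k=\frac{\mu_kb_k}{a_k},\quad w_k=\frac{(1-\mu_k)b_k}{a_k},\quad
\tau_k=1-t_k,\quad \chi_k=1-w_k .
\]

\begin{lemma}\label{lem:geo}
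For every $\mu$-rule, $t_kw_k\ge0$ and
\begin{gather}
\bm g^k=a_k(t_k\bm v^{k-1}-\bm v^k),\qquad \ip{\bm v^k}{\bm v^{k-1}}=-w_k,\label{g1}\\
b_k=a_k(t_k+w_k),\qquad p_k=a_k(1+t_kw_k),\label{g2}\\
1-\frac{b_k}{p_k}=\frac{\tau_k\chi_k}{1+t_kw_k},\qquad
\chi_k-\tau_k=(2\mu_k-1)(2-\tau_k-\chi_k).\label{g3}
\end{gather}
For the capped rule, $|t_k|\le1$, with equality whenever $\mu_k<\mu$, and $2p_k^2\ge\|\bm g^k\|^2$.
\end{lemma}

\begin{proof}
Substituting $\bm d^k=-a_k\bm v^k$ into \eqref{dir} gives \eqref{g1}. Inner products with $\bm v^{k-1}$ and $\bm v^k$ give \eqref{g2}. Then \eqref{g3} follows from \eqref{g2} and $t_k-w_k=(2\mu_k-1)(t_k+w_k)$.

Expanding $\|\bm d^k\|^2$ gives $a_k^2(1-t_k^2)=\|\bm g^k\|^2-2\mu_kb_k^2$. For the capped rule this is nonnegative, and it vanishes if $\mu_k<\mu$. Finally, $\|\bm g^k\|^2=a_k^2(1+2t_kw_k+t_k^2)\le2a_k^2(1+t_kw_k)\le2p_k^2$.
\end{proof}

These identities suggest where the threshold comes from. By \eqref{g1}, the component of $\bm v^k$ tangent to the level set at $\bm x^k$ is $t_k$ times that of $\bm v^{k-1}$. So $\tau_k$ is a friction coefficient, $\tau_k=0$ is a mirror reflection, and the cap only forbids negative friction. The number $\chi_k=\frac12\|\bm v^k+\bm v^{k-1}\|^2$ is small when a step retraces the previous one.

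On a quadratic, each iteration multiplies the slope by $1-\varepsilon$ through \eqref{quad}, and by $1+\Theta(\tau_k\chi_k)$ through \eqref{g3}. Slopes stay bounded, so $\tau_k\chi_k=O(\varepsilon)$ on average. The sign of $2\mu-1$ decides which factor is the smaller one. Above $1/2$ it is the friction, while below $1/2$ the iterates retrace their steps. The next subsection makes this precise.

\subsection{Convergence Results}

In this subsection $\psi=\psi_\mu$ and $\eta\in[1,2)$. Put $h_k=\|\bm s^k\|$ and $r_k=1-f_{k+1}/f_k$.

\begin{lemma}\label{lem:desc}
For all $k\ge0$,
\[
p_kh_k=2r_kf_k/\varepsilon,\qquad \ell f_k\le p_k^2\le2Lr_kf_k/\varepsilon,\qquad r_k\ge\varepsilon/(2\kappa).
\]
\end{lemma}

\begin{proof}
The identity is \eqref{step}. Comparing it with $f_{k+1}\le f_k-p_kh_k+Lh_k^2/2$ gives $Lh_k\ge\eta p_k\ge p_k$, and hence the upper bound on $p_k^2$. The lower bound follows from Lemma~\ref{lem:geo} and \eqref{std}. Together they give the last claim.
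\end{proof}

The only property of quadratics that the upper bound needs is the following consequence of \eqref{quad}:
\begin{equation}
(1-2\varepsilon)p_{k-1}\le b_k\le p_{k-1}\qquad\text{for all }k\ge1.
\label{S}
\end{equation}
If \eqref{S} holds and $\varepsilon\le1/4$, then $b_k>0$, and Lemma~\ref{lem:geo} gives
\begin{equation}
t_k,w_k\in[0,1],\qquad p_{k-1}\le2b_k\le2p_k\qquad(k\ge1).
\label{pos}
\end{equation}
A bar denotes the average over $k=1,\dots,N$.

\begin{lemma}\label{lem:avg}
Suppose that \eqref{S} holds, $\varepsilon\le1/4$ and $N\ge\log(2\kappa)/\varepsilon$. Then $\bar\tau\le9\varphi$ and $\bar\chi\le9\varepsilon/\varphi$.
\end{lemma}

\begin{proof}
By \eqref{g3} and \eqref{pos}, $b_k/p_k\le e^{-\tau_k\chi_k/2}$. Since $1-2\varepsilon\ge e^{-3\varepsilon}$, condition \eqref{S} gives $p_k^2\ge p_{k-1}^2e^{\tau_k\chi_k-6\varepsilon}$. On the other hand, $p_N^2\le2Lf_0\le2\kappa p_0^2$. Therefore
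\begin{equation}
\frac1N\sum_{k=1}^N\tau_k\chi_k\le6\varepsilon+\frac{\log(2\kappa)}N\le7\varepsilon.
\label{budget}
\end{equation}

Let $(\lambda_k,\lambda_k')$ be $(\tau_k,\chi_k)$ if $\delta\ge0$, and $(\chi_k,\tau_k)$ if $\delta<0$. The number $2\mu_k-1$ lies between $0$ and $\delta$, so \eqref{g3} gives $\lambda_k\le\lambda_k'\le\lambda_k+2|\delta|$. If $\mu_k=\mu$, it also gives
\[
(1+|\delta|)\lambda_k'=2|\delta|+(1-|\delta|)\lambda_k,
\]
whence $\lambda_k'\ge|\delta|$. If $\mu_k<\mu$, then $\lambda_k=\tau_k=0$. In both cases $\tau_k\chi_k\ge\max\{\lambda_k^2,|\delta|\lambda_k\}$.

By \eqref{budget} and Jensen's inequality, $\bar\lambda^2\le7\varepsilon$ and $|\delta|\bar\lambda\le7\varepsilon$. Thus $\bar\lambda\le7\varepsilon/\Lambda$ and $\bar\lambda'\le7\varepsilon/\Lambda+2|\delta|\le9\Lambda$. The claim follows from \eqref{par}.
\end{proof}

Next we measure how strongly the incoming step points toward the minimizer. For $k\ge1$, set
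\[
Z_k=-\frac{p_{k-1}\ip{\bm v^{k-1}}{\bm x^k}}{f_k},\qquad \omega_k=\frac{t_kp_k}{p_{k-1}} .
\]

\begin{lemma}\label{lem:Z}
Suppose that \eqref{S} holds and $\varepsilon\le1/4$. Then $0\le\omega_k\le1$, $1-\omega_k\le\tau_k+2\varepsilon$, $|Z_k|\le4\sqrt\kappa$, and
\begin{align}
Z_{k+1}&\ge\omega_kZ_k+1-6r_k/\Gamma,\label{Z1}\\
Z_k&\le6\sqrt{\kappa\chi_kr_k/\varepsilon}.\label{Z2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{g2} and \eqref{pos}, $t_kb_k\le t_kp_k\le b_k$. With \eqref{S} this gives $(1-\tau_k)(1-2\varepsilon)\le\omega_k\le1$. By \eqref{pos} and \eqref{std}, $|Z_k|\le2\|\bm g^k\|\|\bm x^k\|/f_k\le4\sqrt\kappa$.

Taking the inner product of \eqref{g1} with $\bm x^k$, we obtain
\begin{equation}
-p_k\ip{\bm v^k}{\bm x^k}=\omega_kf_kZ_k+\frac{p_k}{a_k}\ip{\bm g^k}{\bm x^k}\ge f_k(\omega_kZ_k+1),
\label{vir}
\end{equation}
because $p_k\ge a_k$. The left side equals $f_{k+1}Z_{k+1}+p_kh_k$. Dividing by $f_k$ and using Lemma~\ref{lem:desc} gives
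\[
(1-r_k)Z_{k+1}\ge\omega_kZ_k+1-2r_k/\varepsilon .
\]
Now \eqref{Z1} follows from $Z_{k+1}\ge-4\sqrt\kappa$ and $2/\varepsilon+4\sqrt\kappa\le6/\Gamma$.

For \eqref{Z2} we may assume $Z_k>0$. Then $\ip{\bm v^k}{\bm x^k}<0$ by \eqref{vir}, so
\[
-\ip{\bm v^{k-1}}{\bm x^k}\le\|\bm v^{k-1}+\bm v^k\|\,\|\bm x^k\|\le2\sqrt{\chi_kf_k/\ell}.
\]
Multiply by $p_{k-1}\le2p_k\le2\sqrt{2Lr_kf_k/\varepsilon}$ and divide by $f_k$.
\end{proof}

Inequality \eqref{Z1} says that $Z_k$ grows unless there is friction or progress. Inequality \eqref{Z2} says that a large $Z_k$ forces progress. We combine them by truncating $Z_k$.

\begin{theorem}\label{thm:upper}
Run \eqref{alg} with the capped rule and $\eta\in[1,2)$. If \eqref{S} holds, and in particular if $f$ is quadratic, then
\[
f_k\le2\kappa\,e^{-c\Gamma k}f_0\qquad\text{for all }k\ge0,
\]
where $c>0$ is an absolute constant. One may take $c=10^{-7}$.
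\end{theorem}

\begin{proof}
If $\varepsilon>1/4$, then $\Gamma\le4/\kappa$, and Lemma~\ref{lem:desc} gives $r_k\ge\Gamma/32$. So assume $\varepsilon\le1/4$. Put $B=1/(44\varphi)$ and $\Psi_k=\min\{Z_k,B+1\}$. We claim that
\begin{equation}
\Psi_{k+1}\ge\Psi_k+\mathbf 1_{\{Z_k\le B\}}-(1-\omega_k)B-6r_k/\Gamma .
\label{clip}
\end{equation}
The right side is at most $B+1$, so it suffices to show that it is at most $Z_{k+1}$. If $Z_k\le B$, then $\omega_kZ_k+1\ge\Psi_k+1-(1-\omega_k)B$. If $Z_k>B$, then
\[
\omega_kZ_k+1\ge\Psi_k-(1-\omega_k)(B+1)+1\ge\Psi_k-(1-\omega_k)B .
\]
In both cases \eqref{Z1} proves \eqref{clip}.

By \eqref{Z2}, $\mathbf 1_{\{Z_k>B\}}\le(6/B)\sqrt{\kappa\chi_kr_k/\varepsilon}$. Let $N\ge N_0:=47\log(2\kappa)/\Gamma$. Then Lemma~\ref{lem:avg} applies and $N\ge32\sqrt\kappa$. Averaging \eqref{clip}, and using $|\Psi_k|\le4\sqrt\kappa$ and the Cauchy--Schwarz inequality, we get
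\begin{align*}
1&\le\frac{8\sqrt\kappa}N+(\bar\tau+2\varepsilon)B+\frac{6\bar r}\Gamma+\frac6B\sqrt{\frac{\kappa\bar\chi\bar r}\varepsilon}\\
&\le\frac14+\frac14+\frac{6\bar r}\Gamma+792\sqrt{\kappa\varphi\bar r}.
\end{align*}
Since $\kappa\varphi\le1/\Gamma$, this forces $\bar r\ge\Gamma/1600^2$. As $f_{N+1}\le e^{-N\bar r}f_0$, the claim holds for $k\ge N_0+1$. For smaller $k$ we have $2\kappa e^{-c\Gamma k}\ge1$, and monotonicity suffices.
\end{proof}

\begin{corollary}\label{cor:c2}
If $f$ is $C^2$, then $\limsup_k f_k^{1/k}\le e^{-c\Gamma}$ from every initial pair. If $\nabla^2f$ is $M$-Lipschitz and $32M^2f_j\le\varepsilon^2\ell^3$, then $f_{j+k}\le2\kappa e^{-c\Gamma k}f_j$ for all $k\ge0$.
\end{corollary}

\begin{proof}
By Taylor's theorem, $f_{k+1}=f_k-p_kh_k+Ah_k^2/2$ and $b_{k+1}=-p_k+A'h_k$, where $A$ and $A'$ are values of $\ip{\bm v^k}{\nabla^2f\,\bm v^k}$ on $[\bm x^k,\bm x^{k+1}]$. Rule \eqref{step} gives $Ah_k=\eta p_k$. Hence
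\[
|b_{k+1}/p_k-(1-\varepsilon)|\le2|A'-A|/\ell .
\]
By Lemma~\ref{lem:desc}, $\bm x^k\to\bm 0$, so the right side is eventually at most $\varepsilon$. In the Lipschitz case this holds for all $k\ge j$, since $|A'-A|\le Mh_k\le2M\sqrt{2f_j/\ell}$. Apply Theorem~\ref{thm:upper} to the tail of the run.
\end{proof}

\subsection{Matching Lower Bounds}

On a one-dimensional quadratic, \eqref{step} gives $x^{k+1}=-qx^k$. Hence
\begin{equation}
R(\psi,\eta,\kappa)\ge|q|.
\label{1d}
\end{equation}
The other slow runs are planar zigzags. We first choose the geometry of one step, and then build a Hessian that repeats it.

\begin{lemma}\label{lem:zig}
Let $\psi$ be a $\mu$-rule and $|q|<\rho<1$. There is a run of \eqref{alg} on a quadratic in $\mathbb R^2$ such that $f_k=\rho^{2k}f_0>0$, $b_0/p_0=q/\rho$ and $|t_0|\le|q|/\rho$. The Hessian has eigenvalues $(1-\rho)(1-t_0)$ and $(1+\rho)(1+t_0)$.
\end{lemma}

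\begin{proof}
Fix a unit vector $\bm v^{-1}\in\mathbb R^2$, and rotate a unit vector $\bm g^0$ from $-\bm v^{-1}$ to $\bm v^{-1}$. The direction $\bm d^0$ and the quantities in Lemma~\ref{lem:geo} depend only on these two vectors. The ratio $b_0/p_0$ varies continuously from $-1$ to $1$, so we can stop where it equals $q/\rho$. There $\bm g^0$ is not parallel to $\bm v^{-1}$, so $|w_0|<1$. By \eqref{g2}, $a_0^2(1-t_0^2)(1-w_0^2)=p_0^2-b_0^2>0$. Thus $|t_0|<1$, and $|t_0|\le|t_0+w_0|/(1+t_0w_0)=|q|/\rho$.

The vectors $\bm u_\pm=\bm v^0\pm\bm v^{-1}$ are nonzero and orthogonal. Define commuting symmetric matrices by
\[
\mathrm S\bm u_\pm=\pm\bm u_\pm,\qquad \mathrm H\bm u_\pm=(1\mp\rho)(1\mp t_0)\bm u_\pm .
\]
Then $\mathrm S$ exchanges $\bm v^{-1}$ and $\bm v^0$. By \eqref{g1},
\[
\bm g^0=-\tfrac{a_0}2\big[(1-t_0)\bm u_++(1+t_0)\bm u_-\big],\qquad
\bm d^0=-\tfrac{a_0}2(\bm u_++\bm u_-),
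\]
and therefore $\bm g^0-\mathrm H\bm d^0=\rho\mathrm S\bm g^0$.

Start from $\bm x^0=\mathrm H^{-1}\bm g^0$ and $\bm x^{-1}=\bm x^0-\bm v^{-1}$. The step $\beta_0=1$ gives $b_1=\rho\ip{\mathrm S\bm g^0}{\bm v^0}=\rho b_0=qp_0$, so it is the step selected by \eqref{step}. Hence $(\bm x^1,\bm v^0)=(\rho\mathrm S\bm x^0,\mathrm S\bm v^{-1})$. The iteration commutes with $\mathrm S$ and with positive scalings of $\bm x$, so $\bm x^k=\rho^k\mathrm S^k\bm x^0$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\mu$-rule $\psi$,
\[
1-R(\psi,\eta,\kappa)\le
\begin{cases}4/\kappa,&0<\eta\le1,\\ 40\,\Gamma,&1\le\eta<2.\end{cases}
\]
\end{theorem}

\begin{proof}
First let $\eta\le1$. We show that $R\ge\sigma^2$, which suffices because $1-\sigma^2\le4/\kappa$. By \eqref{1d} we may assume $|q|<\sigma^2$. Apply Lemma~\ref{lem:zig} with $\rho=\sigma$. Then $-\sigma\le t_0\le0$, so the ratio of the eigenvalues is $\kappa(1+t_0)/(1-t_0)\in[1,\kappa]$. Hence $R\ge\sigma$.

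Now let $\eta\ge1$. If $\varepsilon\le40/(\kappa\varphi)$, then \eqref{1d} gives $1-R\le\varepsilon\le40\Gamma$. Otherwise apply Lemma~\ref{lem:zig} with
\[
\rho=1-\frac{20}{\kappa\varphi}=1-20\Gamma>1-\frac\varepsilon2 .
\]
Here $t_0,w_0\in[0,1)$. By \eqref{g3} and $\mu_0\le\mu$,
\[
\tau_0\chi_0\ge1-q/\rho\ge\varepsilon/2,\qquad \chi_0-\tau_0\le\delta(2-\tau_0-\chi_0).
\]
We claim that $\tau_0\ge\varphi/5$. If $\delta\ge0$, then $\chi_0\le\tau_0+2\Lambda$, so $\tau_0<\varepsilon/(5\Lambda)\le\Lambda/5$ would give $\tau_0\chi_0<11\varepsilon/25$, a contradiction. If $\delta<0$, the second inequality gives $\tau_0\ge\chi_0$ and $\tau_0\ge|\delta|$. Then $\tau_0\ge\max\{\sqrt{\varepsilon/2},|\delta|\}\ge\Lambda/5$.

The condition number is therefore at most $4/((1-\rho)\tau_0)\le\kappa$, and $R\ge\rho$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu\in[0,1)$, $\kappa\ge1$, and let $K$ be given by \eqref{K}. Then
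\[
\frac c{4K}\le1-\inf_{\psi,\eta}R(\psi,\eta,\kappa)\le\frac{40}K,
\]
where the infimum is over all $\mu$-rules and all $\eta\in(0,2)$. The left inequality already holds for the capped rule with $\eta=2-1/K$.
\end{theorem}

\begin{proof}
The function $\varphi$ is nondecreasing in $\varepsilon$. The product $\varepsilon\varphi$ equals $\min\{\varepsilon^2/\delta,\varepsilon^{3/2}\}$ if $\delta>0$, and $\max\{|\delta|\varepsilon,\varepsilon^{3/2}\}$ if $\delta\le0$. In both cases it equals $1/\kappa$ at $\varepsilon=1/K\in(0,1]$. Hence $\Gamma$ is maximal there, with value $1/K$. Theorem~\ref{thm:upper} gives $R(\psi_\mu,2-1/K,\kappa)\le e^{-c/(2K)}\le1-c/(4K)$. The right inequality follows from Theorem~\ref{thm:lower} and $K\le\kappa$.
\end{proof}

The transition thus takes place in the window $|2\mu-1|\lesssim\kappa^{-1/3}$. The default value $\mu=3/4$ of \cite{aim} lies on the accelerated side.

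\section{Inertial Term Options}

In this section $f$ is a quadratic whose Hessian $\mathrm H$ has condition number at most $\kappa$, with $\kappa>1$ and $f_0>0$. The step size is still given by \eqref{step}.

\subsection{Velocity Inertia with Full Weight}

Take $\mu_k=1$, without the cap, and begin with a gradient step. That is, $\bm d^{-1}=\bm 0$, and $\bm d^k$ is the projection of $\bm g^k$ onto the orthogonal complement of $\bm d^{k-1}$. If $\bm d^k=\bm 0$, we set $\bm x^{k+1}=\bm x^k$. Define
\[
e_k=\frac{\|\bm d^k\|_{\mathrm H^{-1}}}{\sqrt{2f_0}},\qquad
C_k=\frac{\ip{\bm d^k}{\mathrm H^{-1}\bm d^{k-1}}}{2f_0}.
\]
Although the iteration is nonlinear, one quadratic form decays exactly geometrically along it.

\begin{lemma}\label{lem:inv}
For all $k\ge0$, we have $\bm d^k=\bm g^k+q\bm d^{k-1}$ and
\begin{gather}
e_k^2-\eta C_k+qe_{k-1}^2=q^k,\label{inv}\\
\frac{f_k}{f_0}=e_k^2-2qC_k+q^2e_{k-1}^2=\frac{2q^{k+1}+(1-q)(e_k^2-q^2e_{k-1}^2)}{\eta}.\label{val}
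\end{gather}
\end{lemma}

\begin{proof}
Since $\bm d^k$ is a projection of $\bm g^k$, we have $\ip{\bm g^k}{\bm d^k}=\|\bm d^k\|^2$. The step rule gives $\ip{\bm g^{k+1}}{\bm d^k}=-q\|\bm d^k\|^2$, and so $\bm d^{k+1}=\bm g^{k+1}+q\bm d^k$. Set
\[
I_k=\ip{\bm x^k}{\bm d^k-\bm d^{k-1}}=2f_k-(1-q)\ip{\bm x^k}{\bm d^{k-1}} .
\]
By \eqref{step}, $2f_{k+1}-2f_k=(1-q)\ip{\bm x^{k+1}-\bm x^k}{\bm d^k}$. Consequently,
\[
I_{k+1}=2f_k-(1-q)\ip{\bm x^k}{\bm d^k}=2f_k-(1-q)\big(2f_k+q\ip{\bm x^k}{\bm d^{k-1}}\big)=qI_k .
\]
Thus $I_k=2q^kf_0$. Substituting $\bm x^k=\mathrm H^{-1}(\bm d^k-q\bm d^{k-1})$ into $I_k$ and $f_k$ gives \eqref{inv} and the first equality in \eqref{val}. Eliminating $C_k$ gives the second.
\end{proof}

We use Wielandt's inequality \cite[Section~7.4]{hj}: if $\mathrm A$ is positive definite with condition number at most $\kappa$, and $\bm u\perp\bm v$, then $|\ip{\bm u}{\mathrm A\bm v}|\le\sigma\|\bm u\|_{\mathrm A}\|\bm v\|_{\mathrm A}$. Let
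\[
\eta_*=1+\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad
U_{-1}=0,\quad U_0=1,\quad U_{k+1}=\eta\sigma U_k-qU_{k-1}.
\]

\begin{theorem}\label{thm:young}
If $0<\eta\le\eta_*$, then in every dimension and for every $k\ge0$,
\begin{equation}
\frac{f_k}{f_0}\le\frac{2q^{k+1}+(1-q)(U_k^2-q^2U_{k-1}^2)}{\eta}.
\label{young}
\end{equation}
A single two-dimensional run attains equality for all $k$. At $\eta=\eta_*$ the bound is
\[
\frac{f_k}{f_0}\le\frac{q+\big(1+(1-q)k\big)^2}{1+q}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}.
\]
If $\eta_*<\eta<2$, then $f_k/(q^kf_0)$ lies between two positive constants that depend only on $\eta$ and $\kappa$.
\end{theorem}

\begin{proof}
Put $\alpha=\eta\sigma/2$ and $\Delta=\alpha^2-q$. For $\eta\in(0,2)$, we have $\Delta\ge0$ exactly when $\eta\le\eta_*$. Since $\bm d^k\perp\bm d^{k-1}$, Wielandt's inequality for $\mathrm H^{-1}$ gives
\begin{equation}
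|C_k|\le\sigma e_ke_{k-1}.
\label{wie}
\end{equation}

Suppose that $\Delta\ge0$. By \eqref{inv} and \eqref{wie}, $(e_k-\alpha e_{k-1})^2\le\Delta e_{k-1}^2+q^k$. Thus
\[
e_k\le\Phi_k(e_{k-1}),\qquad \Phi_k(e):=\alpha e+\sqrt{\Delta e^2+q^k}.
\]
The function $\Phi_k$ is nondecreasing on the half-line $\{e\ge0:\Delta e^2+q^k\ge0\}$. So is
\[
\Phi_k(e)^2-q^2e^2=(\alpha^2+\Delta-q^2)e^2+q^k+2\alpha e\sqrt{\Delta e^2+q^k},
\]
because $\alpha^2+\Delta\ge|\alpha^2-\Delta|=|q|\ge q^2$. The recurrence for $U_k$ gives
\[
(U_k-\alpha U_{k-1})^2=\Delta U_{k-1}^2+q^k,\qquad
U_k-\alpha U_{k-1}=\frac{(\alpha+\sqrt\Delta)^k+(\alpha-\sqrt\Delta)^k}2\ge0 .
\]
Hence $U_k=\Phi_k(U_{k-1})$. Starting from $e_{-1}=U_{-1}=0$, induction yields $e_k\le U_k$ and $e_k^2-q^2e_{k-1}^2\le U_k^2-q^2U_{k-1}^2$. Now \eqref{val} proves \eqref{young}. At $\eta=\eta_*$ we have $U_k=(k+1)q^{k/2}$, which gives the stated formula.

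For equality, take $\mathrm H=\left(\begin{smallmatrix}1&-\sigma\\-\sigma&1\end{smallmatrix}\right)$ and $\bm g^0=(1,0)$. Whenever $\bm d^k$ lies on a coordinate axis, $\beta_k=\eta$, and Lemma~\ref{lem:inv} gives $\bm d^{k+1}=\eta(\mathrm I-\mathrm H)\bm d^k-q\bm d^{k-1}$. By induction, $\bm d^k$ alternates between $(U_k,0)$ and $(0,U_k)$. The diagonal entries of $\mathrm H^{-1}$ are equal, so $e_k=U_k$.

Finally, suppose that $\Delta<0$, so that $q>\alpha^2$. By \eqref{wie}, the left side of \eqref{inv} and the middle expression in \eqref{val} each lie between two positive multiples of $e_k^2+e_{k-1}^2$. The multiples depend only on $\eta$ and $\kappa$, which proves the last claim.
\end{proof}

\begin{remark}
The worst-case factor is therefore $\eta\sigma/2+\sqrt{\eta^2\sigma^2/4-\eta+1}$ for $\eta\le\eta_*$, and $\sqrt{\eta-1}$ for $\eta\ge\eta_*$. Its square is Young's spectral radius of SOR with Jacobi radius $\sigma$ \cite{young}. In the plane this is expected, since the method is then SOR in an orthonormal basis. In higher dimensions the directions need not repeat, and the theorem shows that the worst case is nevertheless the same. For $\eta=1$, \eqref{young} is the Kantorovich bound $f_k\le\sigma^{2k}f_0$.
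\end{remark}

\subsection{Gradient-difference and Hessian-gradient Inertia}

For these two terms, over-relaxation does not change the order in $\kappa$.

\begin{theorem}\label{thm:others}
Run \eqref{aim} with a constant weight $\mu\in[0,1)$ and step rule \eqref{step}, where $\eta\in[1,2)$ and $\bm d^k=-\bm s^k/\beta_k$. For both $\bm m^k=\bm g^k-\bm g^{k-1}$ and $\bm m^k=\mathrm H\bm g^k$, the worst-case factor is at least $1-4/((1-\mu)\kappa)$.
\end{theorem}

\begin{proof}
Put $\zeta=2/((1-\mu)\kappa)$. The one-dimensional run has factor $q$, so we may assume $q<1-2\zeta$. In particular, $\zeta<1/2$. For $T\in[0,1]$, take $\bm g^0=(T,1)$ and $\bm m^0$ parallel to $(\theta T,1)$. Then
\[
\bm d^0=\big((1-\theta\nu)T,\ 1-\nu\big),\qquad \nu=\mu\frac{1+\theta T^2}{1+\theta^2T^2}.
\]
With $\mathrm H=\Diag\big(\frac{1-\rho}{1-\theta\nu},\frac{1+\rho}{1-\nu}\big)$ and $\mathrm S=\Diag(1,-1)$, we have $\bm g^0-\mathrm H\bm d^0=\rho\mathrm S\bm g^0$. We choose $\theta$ and $\rho$ as follows.

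For the gradient difference, set $\theta=-\zeta$, $(1-\rho)/(1+\rho)=\zeta$ and $\bm g^{-1}=\rho^{-1}\mathrm S\bm g^0$. Then $\bm g^0-\bm g^{-1}$ is parallel to $(\theta T,1)$. Since $0\le\nu\le\mu$, the condition number of $\mathrm H$ is at most $2/(\zeta(1-\mu))=\kappa$.

For the Hessian-gradient product, set $\theta=1/\kappa$. Then $1-\nu\ge1-\mu-1/\kappa\ge(1-\mu)/2$. Define $\rho$ by
\[
\frac{1-\rho}{1+\rho}=\frac{1-\theta\nu}{\kappa(1-\nu)}\le\zeta .
\]
The condition number of $\mathrm H$ is exactly $\kappa$, so $\mathrm H\bm g^0$ is parallel to $(\theta T,1)$.

In both cases $\rho$ is continuous in $T$, and $\rho\ge1-2\zeta>q$. The step rule selects $\beta_0=1$ exactly when
\[
\rho(1-P)-q(1+P)=0,\qquad P=T^2\frac{1-\theta\nu}{1-\nu}.
\]
The left side is positive at $T=0$. It is nonpositive at $T=1$, where $P\ge1$. At a root, the symmetry argument of Lemma~\ref{lem:zig} gives $\bm x^k=\rho^k\mathrm S^k\bm x^0$.
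\end{proof}

\section{Conclusions}

The weight formula of AIM produces acceleration when it is combined with the velocity term and with steps that overshoot the line minimum. The optimal complexity passes from $\kappa$ through $\kappa^{2/3}$ to $\sqrt\kappa$ as the largest weight crosses $1/2$, and at weight one the method has exactly Young's rate.

Several questions remain. For $1/2<\mu<1$ our upper bound uses the cap, and we do not know whether the constant weight has the same worst-case order. The constant $c$ is crude, and the exact factor for general $\mu$ is open. The lower bounds choose both initial points and assume a fixed $\eta$, so they do not cover the backtracking scheme used in the experiments of \cite{aim}. Finally, for nonquadratic functions we have proved global convergence, but acceleration only after an initial phase.

\begin{thebibliography}{99}

\bibitem{akaike} H.~Akaike, \emph{On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method}, Ann. Inst. Statist. Math., 11 (1959), pp.~1--16.

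\bibitem{cfm} P.~M. Camerini, L.~Fratta, and F.~Maffioli, \emph{On improving relaxation methods by modified gradient techniques}, Math. Programming Stud., 3 (1975), pp.~26--34.

\bibitem{dgt} E.~de Klerk, F.~Glineur, and A.~B. Taylor, \emph{On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions}, Optim. Lett., 11 (2017), pp.~1185--1199.

\bibitem{gtd} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.

\bibitem{hernanz} M.~Hernanz, \emph{The optimal rate constant of heavy-ball momentum on smooth strongly convex functions}, arXiv:2611.12310, 2026.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{aim} H.~Long, B.~He, Y.~Ye, and J.~Zhang, \emph{Adaptive inertial method}, arXiv:2505.15114, 2025.

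\bibitem{polyak} B.~T. Polyak, \emph{Some methods of speeding up the convergence of iteration methods}, USSR Comput. Math. Math. Phys., 4 (1964), pp.~1--17.

\bibitem{rs} M.~Raydan and B.~F. Svaiter, \emph{Relaxed steepest descent and Cauchy--Barzilai--Borwein method}, Comput. Optim. Appl., 21 (2002), pp.~155--167.

\bibitem{sbc} W.~Su, S.~Boyd, and E.~J. Cand\`es, \emph{A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights}, J. Mach. Learn. Res., 17 (2016), no.~153.

\bibitem{uv} A.~Uschmajew and B.~Vandereycken, \emph{A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions}, arXiv:2106.08020, 2021.

\bibitem{wc} J.~Wei and L.~Chen, \emph{Accelerated over-relaxation heavy-ball method: Achieving global accelerated convergence with broad generalization}, arXiv:2406.09772, 2024.

\bibitem{young} D.~M. Young, \emph{Iterative methods for solving partial difference equations of elliptic type}, Trans. Amer. Math. Soc., 76 (1954), pp.~92--111.

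\end{thebibliography}

\end{document}
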